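# Parallel Generalized Lipschitz Convex Optimization: Lower Bounds Beyond $\sqrt d$ Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kovalev and Malinovsky showed that convex functions whose squared subgradient norm is bounded by a concave function of the squared optimality gap can be minimized in about $\kappa^2$ iterations, just like Lipschitz functions. Here $\kappa$ is a normalized inverse accuracy. We ask how far this count can be reduced when polynomially many queries are allowed in each round. For Lipschitz functions on $\mathbb R^d$ and polynomial $\kappa$, the known lower bounds stop at $\sqrt d$ rounds. For generalized Lipschitz functions, we prove a worst-case lower bound of $\tilde\Omega(\min\{\kappa^2,(d\kappa)^{2/5},d\})$ rounds for all randomized algorithms. The bound is tight up to logarithmic factors when the objective comes from a known family of polynomial VC-type dimension, as our hard instances do. For unrestricted objectives, we prove the weaker upper bound $\tilde O(d^{1/3}\kappa^{2/3})$. Both upper bounds use an exact oracle and count only queries and rounds. If concavity is violated by a single logarithmic factor, parallelism can lose all polynomial benefit.

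## 1 Introduction

We study the number of rounds of parallel oracle queries needed to solve

$$\min_{x\in\mathbb R^d} f(x),\tag{1}$$

where $f$ is convex and has a minimizer $x^*$ with $\|x^*\|\le R$. We write $f^*=f(x^*)$ and $\Delta(x)=f(x)-f^*$, and we let $\nabla f(x)$ denote a subgradient. A point with $\Delta(x)\le\epsilon$ is called an $\epsilon$-solution.

### 1.1 Generalized Lipschitz Functions

Let $\ell\colon\mathbb R_+\to\mathbb R_{++}$ be continuous and non-decreasing. Following Grimmer (2019) and Kovalev and Malinovsky (2026), we consider two assumptions:

$$\|\nabla f(x)\|\le \ell(\Delta(x)^2)\quad\text{for all }x\in\mathbb R^d,\tag{A1}$$

$$\ell^2\text{ is concave}.\tag{A2}$$

The main example is $\ell^2(t)=M_0^2+M_1^2t$, which describes the $(M_0,M_1)$-Lipschitz functions of Kovalev (2026). Define

$$\Phi(s)=\int_0^s\frac{\mathrm dt}{\ell(t^2)},\qquad M=\frac{\ell(\epsilon^2)}{\epsilon},\qquad \kappa=RM,$$

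and assume throughout that $\kappa\ge1$. Under (A1) and (A2), Kovalev and Malinovsky (2026) show that the sequential complexity of (1) in high dimension is $\kappa^2$, up to logarithmic factors.

By the chain rule, (A1) makes $\Phi(\Delta(\cdot))$ 1-Lipschitz. This is their Lemma 1, and it does not need (A2). Hence

$$\Delta\le s\ \text{ on the ball } B(x^*,\Phi(s)).\tag{2}$$

If (A2) also holds, then $\ell(t^2)\le M\max\{t,\epsilon\}$. Therefore

$$\varphi=\ln\max\{\Delta,\epsilon\}\text{ is $M$-Lipschitz},\qquad \Phi(\epsilon e^{u-1})\ge u/M\quad(u\ge1).\tag{3}$$

Our baselines are two classical sequential methods (see Nesterov, 2004).

**Lemma 1.** *Let (A1) hold and $s>0$. Normalized gradient descent finds $\bar x\in B(0,R)$ with $\Delta(\bar x)\le s$ in $\lceil R^2/\Phi(s)^2\rceil$ queries. The center of gravity method finds an $\epsilon$-solution in $O(d\ln(2\kappa))$ queries.*

### 1.2 Parallel Algorithms

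We use the model of Nemirovski (1994). In each round, an algorithm of *width* $Q$ submits at most $Q$ points and receives the value and a subgradient at each. The algorithm knows $d,R,\epsilon,\ell$ and may be randomized. Its computation between rounds is unrestricted. It must return an $\epsilon$-solution with probability at least $2/3$.

For constant $\ell$ and polynomial width, Bubeck et al. (2019) proved the lower bound $\tilde\Omega(\min\{\kappa^2,\sqrt d\})$, improving on Nemirovski (1994) and Balkanski and Singer (2018). They also proved the upper bound $\tilde O(d^{1/3}\kappa^{2/3})$. Other geometries are treated by Diakonikolas and Guzmán (2019) and Nie et al. (2026). The nearly linear bound of Chakrabarty et al. (2022) for submodular minimization requires exponentially small relative accuracy. We know of no earlier lower bound that exceeds $\sqrt d$ by a polynomial factor under (A1) and (A2) with polynomial $\kappa$.

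### 1.3 Summary of Contributions

Our results are expressed through the quantity

$$\mathcal D=\max_{s\ge\epsilon}\ \min\left\{\frac{R^2}{\Phi(s)^2},\ \sqrt{d\ln\frac{es}{\epsilon}},\ d\right\}.\tag{4}$$

Unlike the sequential complexity, it depends on the growth of $\ell$ at gaps far above $\epsilon$.

**(i)** In Section 2, we prove that $\tilde\Omega(\mathcal D)$ rounds are necessary at polynomial width, for every $\ell$. For $(M_0,M_1)$-Lipschitz functions with $\epsilon=M_0/M_1$, this is $\tilde\Omega(\min\{\kappa^2,(d\kappa)^{2/5},d\})$.

**(ii)** In Section 3, we prove that $\tilde O(1+\mathcal D)$ rounds suffice under (A1) and (A2) when $f$ lies in a known family of polynomial dimension. No such family of hard instances can therefore improve (i) by a polynomial factor.

**(iii)** In Section 4, we prove that $\tilde O(d^{1/3}\kappa^{2/3})$ rounds suffice for every convex $f$ satisfying (A1) and (A2), regardless of the initial gap. This statement is false without (A2).

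For $(M_0,M_1)$-Lipschitz functions with $\epsilon=M_0/M_1$, the bounds are as follows, up to logarithmic factors.

| Range | Lower bound, tight for families of polynomial dimension | Upper bound for all objectives |
|---|---|---|
| $\kappa\le d^{1/4}$ | $\kappa^2$ | $\kappa^2$ |
| $d^{1/4}\le\kappa\le d$ | $(d\kappa)^{2/5}$ | $d^{1/3}\kappa^{2/3}$ |
| $d\le\kappa\le d^{3/2}$ | $(d\kappa)^{2/5}$ | $d$ |
| $\kappa\ge d^{3/2}$ | $d$ | $d$ |

For unrestricted objectives, the two middle rows leave a gap of at most $\tilde O(d^{1/5})$, which we do not close.

**Notation.** Norms and balls are Euclidean, and $t_+=\max\{t,0\}$. The letters $c$ and $C$ denote positive universal constants. "Polynomial" refers to $d$ and $\kappa$, and $\tilde O,\tilde\Omega$ hide only powers of $\ln(2d\kappa)$.

## 2 Lower Complexity Bounds

The lower bound holds for every *local oracle*, meaning that the answer at $x$ is the same for any two functions that coincide near $x$. Returning the value and the minimum-norm subgradient is one example. We make no linear span assumption, and queries may lie anywhere in $\mathbb R^d$.

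The hard instance of Kovalev and Malinovsky (2026) is $\Phi^{-1}\circ h$ with $h$ convex and Lipschitz. Such an instance is no harder than $h$ itself. We instead use many Lipschitz instances at geometrically decreasing scales, each composed with a different truncation of $\Phi^{-1}$. Each block is a variant of the shielded Nemirovski function of Bubeck et al. (2019). Geometric weights were used to hide later layers by Chakrabarty et al. (2022).

Fix $s\ge\epsilon$ and a width $Q$, and let $\Lambda=\ln(100Qd^2)$. Take positive integers $n$ and $L$, set $N=nL$ and $m=\lceil2500n^2\Lambda\rceil$, and suppose that

$$Lm\le d,\qquad 16N\Phi(s)^2\le R^2,\qquad (L-1)\Lambda\le\ln(s/\epsilon).\tag{5}$$

Let $E_1,\dots,E_L$ be orthogonal $m$-dimensional coordinate subspaces. In each $E_j$, we draw orthonormal vectors $v_{j,1},\dots,v_{j,n}$ one after another. To draw $v_{j,i}$, choose by a fixed rule an orthonormal basis of the complement of $v_{j,1},\dots,v_{j,i-1}$ in $E_j$. The coordinates of $v_{j,i}$ in this basis are independent and uniform on $\{\pm(m-i+1)^{-1/2}\}$.

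Let $\tau=1/(25n)$ and $\gamma=1/(3n)$. For $0\le k\le n$, define

$$W_{j,k}(x)=\max\left\{\langle g,x\rangle-\tfrac12\|g\|^2:\ g\in E_j,\ \|g\|\le1,\ |\langle g,v_{j,i}\rangle|\le\tau\text{ for }i\le k\right\},$$

$$h_j(x)=\max\left\{\|x\|-\sqrt N,\ \ W_{j,n}(x)-\tfrac12,\ \ \max_{i\le n}\big(\langle v_{j,i},x\rangle+1-i\gamma\big)\right\}.$$

With $\mathcal L=\Phi^{-1}$, $a_j=\ell(s^2)e^{-(j-1)\Lambda}$ and $b=4\Phi(s)$, the hard instance is

$$f(x)=\max_{j\le L}\psi_j\big(b\,h_j(x/b)\big),\qquad \psi_j(t)=\int_0^{t_+}\min\big\{a_j,\ \mathcal L'(\min\{u,\Phi(s)\})\big\}\,\mathrm du.\tag{6}$$

**Lemma 2.** *The function (6) is convex, and all its subgradients satisfy (A1). Its minimum is $0$ and is attained in $B(0,R)$. Moreover,*

$$a_j(t-\Phi(s))\le\psi_j(t)\le a_jt_+\quad\text{for all }t.\tag{7}$$

For $0\le k<n$, obtain $h_{j,k}$ from $h_j$ by replacing $W_{j,n}$ with $W_{j,k}$ and keeping only the linear pieces with $i\le k+1$. Obtain $f_{j,k}$ from (6) by replacing $h_j$ with $h_{j,k}$ and deleting all later blocks. In lexicographic order, $f_{j,k}$ depends on no vector after $v_{j,k+1}$.

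Given $x$, let $g$ be the maximizer defining $W_{j,k}(x)$. Let $w$ be the projection of $x$ onto the complement of $v_{j,1},\dots,v_{j,k}$ in $E_j$. We call $x$ *$(j,k)$-generic* if

$$|\langle v_{j,i},w\rangle|\le\tau\|w\|\quad\text{and}\quad|\langle v_{j,i},g\rangle|<\tau\qquad\text{for all }i>k.$$

**Lemma 3.** *If $x$ is $(j,k)$-generic, then $f=f_{j,k}$ near $bx$, and $f(bx)>\epsilon$.*

Thus a round of generic queries reveals at most one new vector. Optimizing over $n$ and $L$ gives the main result.

**Theorem 1.** *Let $\ell$ be positive, continuous and non-decreasing, and let $s\ge\epsilon$ and $Q\ge1$. There is a family of at most $2^{d^2}$ convex functions, each satisfying (A1) and having a minimizer in $B(0,R)$, with the following property. If a randomized algorithm of width $Q$ with a local oracle finds an $\epsilon$-solution of every member in $K$ rounds with probability at least $2/3$, then*

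$$K+1\ \ge\ c\min\left\{\frac{R^2}{\Phi(s)^2},\ \frac{\sqrt{d\ln(es/\epsilon)}}{\Lambda},\ \frac d\Lambda\right\},\qquad\Lambda=\ln(100Qd^2).$$

*In particular, the best choice of $s$ gives $K+1\ge c\,\mathcal D/\Lambda$.*

**Corollary 1.** *Write $\mathcal N(\kappa)=\min\{\kappa^2,(d\kappa)^{2/5},d\}$. The quantity $\mathcal D$ in Theorem 1 satisfies the following bounds.*

*(a) Under (A2), $\mathcal D\le\mathcal N(\kappa)$. For constant $\ell$, also $\mathcal D\le\sqrt{d\ln(e\kappa)}$.*

*(b) Let $\ell^2(t)=M_0^2+M_1^2t$, $\kappa_0=RM_0/\epsilon$ and $\kappa_1=RM_1$, with $1\le\kappa_1\le\kappa_0$. Then*

$$\frac12\ \le\ \frac{\mathcal D}{\min\{\kappa_0^2,\sqrt d\}+\mathcal N(\kappa_1)}\ \le\ 4\sqrt{\ln(e\kappa_0)}.$$

*(c) Let $\ell(t^2)=M_0(e+t/\epsilon)\ln(e+t/\epsilon)$. Then $\mathcal D\ge c\min\{\kappa^2/\ln^2(d+1),\,d\}$.*

Part (b) reverses the roles of the two constants. In the sequential bound $\kappa_0^2+\kappa_1^2$ of Kovalev (2026), the $M_1$ term is the smaller one in this range. In the parallel bound, it dominates once $\kappa_1\gg d^{1/4}$. For $\kappa_1\ge d^{3/2}$, no algorithm of polynomial width improves polynomially on the sequential center of gravity method.

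In part (c), the growth of $\ell$ exceeds what (A2) permits by one logarithm. The sequential methods of Lemma 1 are then optimal up to logarithmic factors for all $d$ and $\kappa$, even among algorithms of polynomial width.

## 3 Near-Optimal Algorithm for Families of Polynomial Dimension

In this section, $f$ satisfies (A1) and (A2) and belongs to a known family $\mathcal F$ of convex functions $\mathbb R^d\to\mathbb R$. Define

$$\dim\mathcal F=\sup_{f\in\mathcal F}\ \mathrm{VCdim}\big\{\{x:h(x)\ne f(x)\}:h\in\mathcal F\big\}.$$

For infinite families, we adopt the usual measurability conventions of VC theory. We have $\dim\mathcal F\le\log_2|\mathcal F|$, so the family in Theorem 1 has dimension at most $d^2$. The dimension is also at most a constant times the pseudo-dimension. It is therefore polynomial for maxima of polynomially many convex quadratics, and for their compositions with a fixed increasing convex function.

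The algorithm first descends to a level $s\ge\epsilon$ with $\ln(es/\epsilon)\le d$, obtaining a point $\bar x$. It then follows a path of Gibbs distributions, as in simulated annealing (Kalai and Vempala, 2006). Random walks would cost too many rounds, so it learns these distributions instead.

Let $\mathcal B=B(0,2R)$. For $h\in\mathcal F$ and $p=(\lambda,\theta)$, define

$$w_{h,p}(x)=\exp(-\lambda h(x)-\theta\|x-\bar x\|)\,\mathbf 1_{\mathcal B}(x).$$

Let $q_{h,p}$ be the probability density proportional to $w_{h,p}$, and write $q_p=q_{f,p}$. Set

$$S=12d\ln(ed\kappa),\quad H=100(d\kappa)^2,\quad T_1=\lceil\ln(2d\kappa)\rceil,\quad T_2=\lceil\ln(Hs/\epsilon)\rceil.$$

The path consists of two consecutive curves:

$$t\mapsto(1/s,\ 2dMe^{-t}),\ \ 0\le t\le T_1,\qquad\quad t\mapsto(e^t/s,\ 2dMe^{-T_1}),\ \ 0\le t\le T_2.\tag{8}$$

Let $I$ be the power of two in $[2S,4S)$, and let $\mathcal P$ be the set of points of (8) with $It\in\mathbb Z$.

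> **Algorithm 1** (Annealing with greedy covers)
>
> **Input:** a level $s$ and integers $k,B,K$.
>
> 1. Find $\bar x\in B(0,R)$ with $\Delta(\bar x)\le s$ by Lemma 1.
> 2. Query $B$ independent samples from the density $\nu\propto e^{-2dM\|x-\bar x\|}\mathbf 1_{\mathcal B}$.
> 3. Repeat $K$ times:
>    - Let $\mathcal V\subseteq\mathcal F$ consist of the functions consistent with all observed values.
>    - For each $p\in\mathcal P$, choose $h_1,\dots,h_k\in\mathcal V$ in turn. Choose $h_i$ so that its gain $\int(w_{h_i,p}-\max_{j<i}w_{h_j,p})_+$ is at least half the supremum of this gain over $\mathcal V$. An empty maximum is $0$. If the supremum is infinite, choose arbitrarily.
>    - In a single round, query $B$ independent samples from each $q_{h_i,p}$.
> 4. **Output** the queried point with the smallest value.

For the analysis, subtract $f^*$ from every member of $\mathcal F$. This does not change the algorithm. Put $V_p=\lambda\Delta+\theta\|\cdot-\bar x\|$ and $Z_p=\int_{\mathcal B}e^{-V_p}$.

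**Lemma 4.** *On both curves (8), extended to $t\le T_1+1$ and $t\le T_2+1$ respectively, $Z_p\ge e^{-S}\operatorname{vol}(\mathcal B)$. For $p\in\mathcal P$, we have $\mathbb E_{q_p}\|\nabla V_p\|^2\le G^2$, where $G=M(S+2+eH+2d)$.*

The next lemma is the key geometric step. Convex potentials that agree with $V$ on most of its Gibbs measure cannot hide much mass elsewhere, even jointly.

**Lemma 5.** *There is a universal $c_0\in(0,1/4]$ with the following property. Let $V,V_1,\dots,V_k\colon\mathbb R^d\to\mathbb R$ be convex, let $q\propto e^{-V}\mathbf 1_{\mathcal B}$, and let $\mathbb E_q\|\nabla V\|^2\le G^2$ with $RG\ge1$. Put $\delta=c_0/(RG)^2$. If $q(V_i\ne V\text{ for some }i)\le\delta$, then*

$$\int_{\mathcal B}\max_ie^{-V_i}\le2\int_{\mathcal B}e^{-V}.$$

Fix $G$ from Lemma 4 and $\delta$ from Lemma 5, and set $k=\lceil72/\delta^2\rceil$. Call a batch of samples from a density $\pi$ *successful* if every $h\in\mathcal F$ that agrees with $f$ on the batch has $\pi(h\ne f)\le k^{-2}$. We measure the remaining uncertainty at $p$ by

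$$\operatorname{err}(p)=\sup_{h\in\mathcal V}q_p(h\ne f),$$

which never increases during the run.

**Lemma 6.** *Let $p\in\mathcal P$ and $\operatorname{err}(p)\le\delta/2$. After two more rounds with successful batches, $\operatorname{err}(p)\le\delta^2/12$.*

The improved accuracy pays for one step along the path. The following bound on the number of steps adapts the cooling schedule argument of Štefankovič et al. (2009). The algorithm need not know the schedule, because it treats all of $\mathcal P$ in parallel.

**Lemma 7.** *There are $p_0,\dots,p_J\in\mathcal P$, leading from the start of the path to its end, such that $\int q_{p_{i+1}}^2/q_{p_i}\le3$ for all $i<J$ and $J\le C\ln(2d\kappa)\sqrt{d\ln(es/\epsilon)}$.*

**Theorem 2.** *Let $f$ satisfy (A1) and (A2) and belong to a known family $\mathcal F$ of convex functions. With an exact oracle, an $\epsilon$-solution can be found with probability at least $2/3$ in*

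$$O\big((1+\mathcal D)\ln(2d\kappa)\big)$$

*rounds of width $(1+\dim\mathcal F)\cdot\operatorname{poly}(d,\kappa)$.*

Consider the worst case over families of dimension at most $d^2$, at a sufficiently large polynomial width. Theorems 1 and 2 determine its round complexity, up to logarithmic factors, for every concave $\ell^2$. In this model they also separate the two function classes. At $\kappa=d^{3/2}$, Lipschitz problems take $\tilde\Theta(\sqrt d)$ rounds, while generalized Lipschitz problems can take $\tilde\Theta(d)$.

## 4 Parallel Algorithm for Unrestricted Objectives

We now drop the family $\mathcal F$. We use Gaussian smoothing with reweighted samples (Bubeck et al., 2019; Carmon et al., 2023) and a segment-search form of ball acceleration (Carmon et al., 2020).

Ball acceleration pays for $\ln(\Delta(0)/\epsilon)$, which can be of order $\kappa$ here. We cancel this cost by making the smoothing radius proportional to the logarithm of the current gap. Write $F(y)=\mathbb E\,\Delta(y+\sigma\xi)$, where $\xi$ is a standard Gaussian vector.

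**Lemma 8.** *Let (A1) and (A2) hold, $\sigma\le1/M$, and $\zeta,\beta\in(0,1)$. Let $\mathcal T$ be the closed $\sigma$-neighbourhood of a segment of length at most $D$. One round of $\operatorname{poly}(d,1+D/\sigma,1/\zeta,1/\beta)$ queries produces a continuous field $\hat g$ on $\mathcal T$ such that, with probability at least $1-\beta$,*

$$\|\hat g(y)-\nabla F(y)\|\le\zeta M(F(y)+\epsilon)\quad\text{for all }y\in\mathcal T.$$

A *stage* with parameter $u$ uses $\sigma=u/(4M\sqrt d)$ and $K=\lceil53d^{1/3}\kappa^{2/3}\rceil$. It starts from a point $y_0$ and from $z_1=0$. At step $t=1,\dots,K$, it builds $\hat g$ on $\mathcal T_t=[y_{t-1},z_t]+B(0,\sigma)$. It then chooses $y_t\in\mathcal T_t$, $g_t=\hat g(y_t)$ and $z_{t+1}$ so that

$$\langle g_t,w-y_t\rangle\ge0\ \ \text{for all }w\in\mathcal T_t,\qquad z_{t+1}=\operatorname{proj}_{B(0,R)}\Big(z_t-\frac{R}{\sqrt K}\frac{g_t}{\|g_t\|}\Big),\tag{9}$$

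with $0/0=0$. The point $y_t$ exists by Brouwer's theorem applied to $y\mapsto\operatorname{proj}_{\mathcal T_t}(y-\hat g(y))$. The stage returns the $y_t$ with the smallest value of $f$.

**Lemma 9.** *Let (A1) and (A2) hold, $1\le u\le\min\{\sqrt d,d^{1/3}\kappa^{2/3}\}$, and $\Delta(y_0)\le\epsilon e^{2u}$. Let $D$ bound all distances among the iterates and $x^*$. If the estimates of Lemma 8 hold with $\zeta\le1/(8KMD)$, then the stage returns a point with $\Delta\le\epsilon e^u$.*

**Theorem 3.** *Let (A1) and (A2) hold. With an exact oracle, an $\epsilon$-solution of (1) can be found with probability at least $2/3$ in $O(d^{1/3}\kappa^{2/3}\ln(2\kappa))$ rounds of width $\operatorname{poly}(d,\kappa)$.*

Parallel queries therefore improve polynomially on $\kappa^2$, for every concave $\ell^2$, once $\kappa$ exceeds $d^{1/4}$ by a polynomial factor. Concavity is essential. At $\kappa=\sqrt d$, Theorem 3 gives $\tilde O(d^{2/3})$ rounds, while the growth function in Corollary 1(c) forces $\tilde\Omega(d)$.

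## Appendix A. Proofs

### A.1 Proof of Lemma 1

Let $r=\Phi(s)$, $x_0=0$, $g_t=\nabla f(x_t)$, and $x_{t+1}=\operatorname{proj}_{B(0,R)}(x_t-rg_t/\|g_t\|)$. Suppose that $\Delta(x_t)>s$. By (2), the point $x^*+rg_t/\|g_t\|$ has a smaller value than $x_t$. Convexity gives $\langle g_t,x_t-x^*\rangle>r\|g_t\|$, so

$$\|x_{t+1}-x^*\|^2<\|x_t-x^*\|^2-r^2.$$

This cannot hold for all of the first $\lceil R^2/r^2\rceil$ iterates, so the best of them has $\Delta\le s$.

Next, $\Phi(\epsilon)\ge1/M=R/\kappa$. Start the center of gravity method from $B(0,2R)$. Until an $\epsilon$-solution is queried, every cut preserves $B(x^*,R/\kappa)$. By Grünbaum's inequality, every cut multiplies the volume by at most $1-1/e$. Hence there are $O(d\ln(2\kappa))$ such cuts. ∎

### A.2 Proof of Lemma 2

We have $\mathcal L'(u)=\ell(\mathcal L(u)^2)$. The integrand in (6) is therefore positive, continuous and non-decreasing. It is at most $a_j$, with equality for $u\ge\Phi(s)$. This proves (7) and shows that $\psi_j$ is convex and non-decreasing.

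Let $t_j\ge0$ be the first point where the integrand equals $a_j$. On $[0,t_j]$ we have $\psi_j=\mathcal L$. For $t\ge t_j$, the right derivative of $\psi_j$ is

$$a_j\le\ell(\mathcal L(t_j)^2)\le\ell(\psi_j(t)^2).$$

Thus the right derivative is at most $\ell(\psi_j(t)^2)$ for every $t$. Each $h_j$ is convex and 1-Lipschitz. Hence $f$ is convex, and every subgradient of an active term in (6) has norm at most $\ell(f(x)^2)$. The subgradients of $f$ are convex combinations of these.

Let $x^\circ=-\sum_{j,i}v_{j,i}$. Then $\|x^\circ\|=\sqrt N$ and $W_{j,n}(x^\circ)\le n\tau<1/2$, and every linear piece is negative at $x^\circ$. So $h_j(x^\circ)=0$ for all $j$, and $f(bx^\circ)=0$. Since $f\ge0$, we get $f^*=0$, and (A1) follows. Finally, $\|bx^\circ\|\le R$ by (5). ∎

### A.3 Proof of Lemma 3

The maximizer defining $W_{j,k}(x)$ is the projection of $x$ onto a closed convex set, so it is continuous in $x$. At a generic point it satisfies the constraints with $i>k$ strictly. Hence $W_{j,n}=W_{j,k}$ near $x$.

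Let $\rho=\|w\|$. For $i>k$, we have $|\langle v_{j,i},x\rangle|=|\langle v_{j,i},w\rangle|\le\tau\rho$. There are two cases.

- If $\rho\le4$, the linear piece $k+1$ exceeds every later piece by at least $\gamma-8\tau>0$. Its value is at least $1-n\gamma-4\tau>1/2$.
- If $\rho>4$, the feasible vector $w/\rho$ gives $W_{j,k}(x)-\frac12\ge\rho-1>1+\tau\rho$. This exceeds $1/2$ and every linear piece with $i>k$.

In both cases, $h_j=h_{j,k}$ near $x$ and $h_j(x)>1/2$.

Put $t=bh_j(x)$, so that $t>2\Phi(s)$. By (7), (5) and $\ell(s^2)\Phi(s)\ge s$,

$$f(bx)\ge\psi_j(t)>a_jt/2>a_L\Phi(s)\ge se^{-(L-1)\Lambda}\ge\epsilon.$$

For $j'>j$, we have

$$h_{j'}(x)\le\|x\|+1\le h_j(x)+\sqrt N+1\le5\sqrt N\,h_j(x).$$

Since $N\le d$, it follows that

$$\psi_{j'}(bh_{j'}(x))\le5\sqrt Ne^{-\Lambda}a_jt<a_jt/2<\psi_j(t).$$

By continuity, all later blocks are inactive near $bx$. ∎

### A.4 Proof of Theorem 1

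Suppose first that (5) holds. The construction uses at most $Lmn\le d^2$ random signs, which bounds the size of the family.

Fix the random seed of an algorithm with $K<N$ rounds, and regard its output as a query in round $K+1$. Consider the simulated run in which round $t=(j-1)n+k+1$ is answered using $f_{j,k}$. The queries of round $t$ depend only on the first $t-1$ vectors. So do the vectors $w$ and $g$ associated with each query $bx$.

Let $i>k$, and condition on all vectors preceding $v_{j,i}$. For any fixed $y\ne0$, Hoeffding's inequality gives

$$\mathbb P\big(|\langle v_{j,i},y\rangle|\ge\tau\|y\|\big)\le2e^{-\tau^2(m-n)/2}\le2e^{-m/(2500n^2)}\le2e^{-\Lambda}.$$

Apply this to $w$ and $g$; zero vectors satisfy the required conditions automatically. By a union bound, all simulated queries are generic with probability at least $1-4NQne^{-\Lambda}\ge24/25$.

On this event, Lemma 3 and induction over the rounds show that the real and simulated runs coincide. The same lemma shows that the output is not an $\epsilon$-solution. Averaging over the seed, some member of the family is solved with probability at most $1/25$. A successful algorithm must therefore have $K\ge N$.

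It remains to choose $n$ and $L$. Put

$$N_0=\frac{R^2}{16\Phi(s)^2},\qquad D_0=\frac d{2501\Lambda},\qquad L_0=1+\Big\lfloor\frac{\ln(s/\epsilon)}\Lambda\Big\rfloor\ge\frac{\ln(es/\epsilon)}{2\Lambda}.$$

If $\min\{N_0,D_0\}<1$, the theorem is trivial for small $c$. Otherwise, take

$$L=\lfloor\min\{L_0,N_0,D_0\}\rfloor,\qquad n=\big\lfloor\min\{N_0/L,\sqrt{D_0/L}\}\big\rfloor.$$

Both are positive, and (5) holds. Using $\sqrt{D_0N_0}\ge\min\{D_0,N_0\}$, we obtain

$$N\ge\tfrac12\min\{N_0,\sqrt{D_0L}\}\ge\tfrac13\min\{N_0,\sqrt{D_0L_0},D_0\}.\qquad∎$$

### A.5 Proof of Corollary 1

The functions $\kappa^2/u^2$ and $\sqrt{du}$ cross at $u=\kappa^{4/5}d^{-1/5}$. Hence

$$\max_{u\ge1}\min\{\kappa^2/u^2,\sqrt{du},d\}=\mathcal N(\kappa).\tag{10}$$

**(a)** The first claim follows from (3) and (10). For constant $\ell$, the first term in (4) is below $1$ when $s>\kappa\epsilon$. For $s\le\kappa\epsilon$, the second term is at most $\sqrt{d\ln(e\kappa)}$.

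**(b)** Here $\Phi(s)=M_1^{-1}\operatorname{arsinh}(s/s_0)$, where $s_0=M_0/M_1\in[\epsilon,\kappa_0\epsilon]$. For $s\in[\epsilon,s_0]$, the minimum in (4) is at most $\min\{2\kappa_0^2,\sqrt{d\ln(e\kappa_0)}\}$. At $s=\epsilon$, it is at least $\min\{\kappa_0^2,\sqrt d\}$. For $s=s_0e^{u-1}$ with $u\ge1$,

$$u/2\le M_1\Phi(s)\le u,\qquad u\le\ln(es/\epsilon)\le u\ln(e\kappa_0).$$

Apply (10) with $\kappa_1$ and combine the two ranges.

**(c)** Here $\Phi(s)=(\epsilon/M_0)\ln\ln(e+s/\epsilon)$, and $\kappa$ is a constant multiple of $RM_0/\epsilon$. Take $s=\epsilon e^{d-1}$. Then $\Phi(s)\le(\epsilon/M_0)\ln(d+1)$, and the second term in (4) equals $d$. ∎

### A.6 Proof of Lemma 4

On the first curve, (3) gives $V_p\le e+2d$ on $B(\bar x,1/M)\subseteq\mathcal B$. Thus

$$\ln(\operatorname{vol}(\mathcal B)/Z_p)\le e+2d+d\ln(2\kappa)\le S.$$

On the extended second curve, $\lambda\epsilon\le e^2H$ and $\theta\le1/R$. Let $r=1/(e^2HM)$. Since $\Phi(t)\ge t/(M\epsilon)$ for $t\le\epsilon$, (2) gives $\Delta\le M\epsilon r$ on $B(x^*,r)\subseteq\mathcal B$. On this ball $V_p\le1+3$, so

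$$\ln(\operatorname{vol}(\mathcal B)/Z_p)\le4+d\ln(2e^2H\kappa)\le S.$$

It follows that $q_p(V_p>S+t)\le e^{-t}$ for $t\ge0$, and so $(\mathbb E_{q_p}V_p^2)^{1/2}\le S+2$. For $p\in\mathcal P$,

$$\|\nabla V_p\|\le\lambda M(\Delta+\epsilon)+\theta\le M(V_p+eH+2d),$$

which gives the second claim. ∎

### A.7 Proof of Lemma 5

We use the functional form of the isoperimetric inequality of Lovász and Simonovits (1993). There is a universal $C_0$ such that every log-concave probability density $\pi$ on a ball of radius $2R$ and every Lipschitz function $\phi$ satisfy

$$\mathbb E_\pi|\phi-\mathbb E_\pi\phi|\le C_0R\,\mathbb E_\pi\|\nabla\phi\|.\tag{11}$$

Let $\beta=G/\sqrt\delta$. Let $A\subseteq\mathcal B$ be the set where $V,V_1,\dots,V_k$ are differentiable, have the same value, and have the same gradient, of norm at most $\beta$. Locally Lipschitz functions have equal gradients almost everywhere on the set where their values agree. Together with Markov's inequality, this gives $q(A^c)\le2\delta\le1/2$.

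Define

$$U(y)=\sup_{x\in A}\big[V(x)+\langle\nabla V(x),y-x\rangle\big].$$

This function is convex and $\beta$-Lipschitz. It lies below $V$ and every $V_i$, and it equals $V$ on $A$. Put

$$\pi\propto e^{-U}\mathbf 1_{\mathcal B},\qquad\phi=e^{U-V},\qquad\mu=\mathbb E_\pi\phi=\frac{\int_{\mathcal B}e^{-V}}{\int_{\mathcal B}e^{-U}}\in(0,1].$$

Then $\phi\pi=\mu q$. On $A$ we have $\phi=1$ and, almost everywhere, $\nabla\phi=0$. By the Cauchy–Schwarz inequality,

$$\mathbb E_\pi\|\nabla\phi\|\le\mu\,\mathbb E_q\big[(\beta+\|\nabla V\|)\mathbf 1_{A^c}\big]\le\mu\big(2\delta\beta+G\sqrt{2\delta}\big)\le4\mu G\sqrt\delta.$$

On the other hand,

$$\mathbb E_\pi|\phi-\mu|\ge(1-\mu)\pi(A)=(1-\mu)\mu\,q(A)\ge\mu(1-\mu)/2.$$

Now (11) gives $1-\mu\le8C_0\sqrt{c_0}$, which is at most $1/2$ for small $c_0$. Therefore

$$\int_{\mathcal B}\max_ie^{-V_i}\le\int_{\mathcal B}e^{-U}\le2\int_{\mathcal B}e^{-V}.\qquad∎$$

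### A.8 Proof of Lemma 6

We omit the index $p$. By Lemma 5, every $h\in\mathcal V$ has $\int w_h\le2Z$. In particular, the suprema in the greedy step are finite.

Let $h^\circ$ be the first function chosen for $p$ in the first round. The weights $w_{h^\circ}$ and $w_f$ coincide where $h^\circ=f$. Hence every $h$ that survives this round satisfies

$$q(h\ne f,\ h^\circ=f)\le2q_{h^\circ}(h\ne f)\le2/k^2.$$

The functions $h_1,\dots,h_k$ chosen in the second round therefore satisfy

$$q(h_i\ne f\text{ for some }i)\le q(h^\circ\ne f)+2/k\le\delta.$$

By Lemma 5, $\bar w=\max_iw_{h_i}$ has integral at most $2Z$.

The $k$ gains sum to $\int\bar w$. The true function $f$ is a candidate at every greedy step, so each gain is at least $\frac12\int(w_f-\bar w)_+$. Thus $\int(w_f-\bar w)_+\le4Z/k$. For every $h$ that survives the second round,

$$q(h\ne f)\le\frac1Z\int(w_f-\bar w)_++\frac1Z\sum_{i=1}^k\int_{\{h\ne f\}}w_{h_i}\le\frac4k+k\cdot\frac2{k^2}\le\frac{\delta^2}{12}.\qquad∎$$

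### A.9 Proof of Lemma 7

Consider either curve, and let $T$ be its parameter range $T_1$ or $T_2$. Along it, the potential has the form $V^0+a_tU$, where $V^0,U\ge0$ and $a_t=a_0e^{\pm t}$. Define

$$z(a)=\ln\int_{\mathcal B}e^{-V^0-aU},\qquad \chi(a)=z(a)-az'(a).$$

The function $z$ is convex and non-increasing. Hence $\chi'(a)=-az''(a)\le0$, and

$$z(a)\le\chi(a)\le z(0)\le\ln\operatorname{vol}(\mathcal B).$$

By Lemma 4, the variation measure $\mu$ of the monotone function $t\mapsto\chi(a_t)$ has mass at most $S$ on $[0,T+1]$.

Let $0<\eta\le1/4$ and $[t,t+\eta]\subseteq[0,T]$. Put $a=a_t$, $a'=a_{t+\eta}$ and $a''=2a'-a$. With $r=a'/a\ge e^{-1/4}$, the identity

$$2r-1-r^3=(1-r)(r^2+r-1)$$

shows that $a''$ lies between $a_t$ and $a_{t+3\eta}$. Also, $|a'-a|\le2\eta\min\{a,a''\}$. The densities $q$ and $q'$ at $a$ and $a'$ therefore satisfy

$$\ln\int\frac{q'^2}{q}=z(a)-2z(a')+z(a'')\le|a'-a|\,\Big|\int_a^{a''}z''\Big|\le2\eta\,\mu([t,t+3\eta]).$$

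Call a dyadic interval $[t,t+\eta]$ *bad* if the right-hand side exceeds $1$. At a fixed scale $\eta$, the tripled intervals have total $\mu$-mass at most $3S$. So at most $6S\eta$ intervals of that scale are bad. None is bad at scale $1/I\le1/(2S)$.

Let $\eta_0$ be the largest power of two not exceeding $\min\{1/4,\sqrt{T/S}\}$. Then $\eta_0\ge1/I$. Split $[0,T]$ into intervals of length $\eta_0$, and bisect bad intervals until none remains. All endpoints lie on the grid, and each step has $\int q'^2/q\le e<3$. The number of steps is at most

$$T/\eta_0+\sum_{i\ge0}6S\eta_02^{-i}\le8T+14\sqrt{ST}.$$

Finally, put $u=\ln(es/\epsilon)\in[1,d]$. Both $T_1$ and $T_2$ are $O(u\ln(2d\kappa))$, and $u\le\sqrt{du}$. This gives the bound on $J$. ∎

### A.10 Proof of Theorem 2

We first analyze Algorithm 1 for a level $s$ with $\ln(es/\epsilon)\le d$. Take $K=2\bar J+1$, where $\bar J$ is the bound of Lemma 7 rounded up.

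The $\varepsilon$-net theorem (Blumer et al., 1989) states the following for a set system of VC dimension $P$. With probability at least $1-\beta$, a sample of $C\eta^{-1}(P\ln(2/\eta)+\ln(2/\beta))$ independent points meets every set of measure greater than $\eta$. Apply it with $\eta=k^{-2}$ to each batch, conditionally on the past. There are polynomially many batches. So for $B=(1+\dim\mathcal F)\operatorname{poly}(d,\kappa)$, all of them are successful with probability at least $9/10$.

Under the density proportional to $e^{-2dM\|x-\bar x\|}$ on $\mathbb R^d$, the mean distance to $\bar x$ is $1/(2M)$. Since $B(\bar x,1/M)\subseteq\mathcal B$, Markov's inequality gives $\nu(B(\bar x,1/M))\ge1/2$. On this ball $\Delta/s\le e$, so $q_{p_0}\le2e^e\nu\le31\nu$. After a successful Step 2, we thus have $\operatorname{err}(p_0)\le31/k^2\le\delta/2$.

Suppose that $\operatorname{err}(p_i)\le\delta/2$. Two rounds later, $\operatorname{err}(p_i)\le\delta^2/12$ by Lemma 6. By Lemma 7 and the Cauchy–Schwarz inequality,

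$$\operatorname{err}(p_{i+1})\le\sqrt{3\operatorname{err}(p_i)}\le\delta/2.$$

Hence, with probability at least $9/10$, we have $\operatorname{err}(p_J)\le\delta/2\le1/8$ before the last round.

At $p_J$ we have $\lambda\epsilon\ge H$, so Lemma 4 gives $q_{p_J}(\Delta>\epsilon)\le e^{S-H}\le1/8$. By Lemma 5, every surviving $h$ satisfies

$$q_{h,p_J}(\Delta\le\epsilon)\ge\tfrac12\,q_{p_J}(h=f,\ \Delta\le\epsilon)\ge\tfrac38.$$

The last round then queries an $\epsilon$-solution with probability at least $1-(5/8)^B\ge9/10$. So Algorithm 1 succeeds with probability at least $2/3$. Its number of rounds is

$$\lceil R^2/\Phi(s)^2\rceil+O\big(\ln(2d\kappa)\sqrt{d\ln(es/\epsilon)}\big).$$

It remains to choose $s$. The first term in (4) is continuous and decreasing in $s$, and the second increases continuously from $\sqrt d$ to infinity. If $R^2/\Phi(\epsilon)^2\le\sqrt d$, then $\mathcal D=R^2/\Phi(\epsilon)^2$, and normalized gradient descent suffices.

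Otherwise, the two terms take a common value $v$ at some $s>\epsilon$, and $\mathcal D=\min\{v,d\}$. If $v\le d$, then $\ln(es/\epsilon)\le d$, and we run Algorithm 1 at this $s$. If $v>d$, we run the center of gravity method. ∎

### A.11 Proof of Lemma 8

Cover $\mathcal T$ by $O(1+D/\sigma)$ open balls of radius $2\sigma$ centered on the segment. Fix a center $x$, and write $y=x+\sigma a$ with $\|a\|\le2$. Then

$$\nabla F(y)=\mathbb E[\rho_a(\xi)g(\xi)],\qquad \rho_a(\xi)=e^{\langle a,\xi\rangle-\|a\|^2/2},\qquad g(\xi)=\nabla f(x+\sigma\xi).$$

We have $\|g(\xi)\|\le Me^{\varphi(x+\sigma\xi)}$. By (3), the exponent is 1-Lipschitz in $\xi$. Gaussian concentration and Jensen's inequality give

$$\Gamma:=(\mathbb E\|g\|^2)^{1/2}\le Me^{\mathbb E\varphi(x+\sigma\xi)+1}\le e^3M(F(y)+\epsilon).$$

Estimate $\nabla F(y)$ by the mean of $\min\{\rho_a,A\}\,g$ over $m$ independent samples, using the same samples for all $a$. This estimate is continuous in $a$. Its bias is at most $\mathbb E[\rho_a^2\|g\|]/A\le C\Gamma/A$.

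To bound the fluctuation, write $\min\{\rho_a,A\}=\int_0^A\mathbf 1\{\rho_a>t\}\,\mathrm dt$. Each set $\{\rho_a>t\}$ is a half-space, the empty set or the whole space. We use the maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). For a square-integrable scalar function $\phi$, it bounds the expected supremum, over half-spaces $E$, of the sampling error of $\phi\mathbf 1_E$ by $C\|\phi\|_{L^2}\sqrt{d/m}$.

Applying it to each coordinate of $g$, the expected uniform fluctuation of our estimate is at most $CAd\,\Gamma\sqrt{d/m}$. Choose $A=C/\zeta$ and $m$ a sufficiently large polynomial. Markov's inequality and a union bound give the required accuracy on all the balls. A continuous partition of unity combines the local estimates and preserves the pointwise bound. ∎

### A.12 Proof of Lemma 9

Since $M\sigma\le1/4$, (3) and Gaussian concentration give

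$$\Delta(x)\le F(x)\le\max\{\Delta(x),\epsilon\}\,\mathbb Ee^{M\sigma\|\xi\|}\le\max\{\Delta(x),\epsilon\}\,e^{u/4+1/32}.$$

Thus $F(x^*)\le\epsilon e^u/2$ and $F(y_0)\le\epsilon e^{3u}$.

Write $F_t=F(y_t)$, and suppose for a contradiction that $F_t>\epsilon e^u$ for all $1\le t\le K$. Then $\|g_t-\nabla F(y_t)\|\le F_t/(4KD)$. Taking $w=z_t$ in (9) and using convexity, we get

$$\langle g_t,z_t-x^*\rangle\ge\langle g_t,y_t-x^*\rangle\ge F_t-F(x^*)-\frac{F_t}{4K}\ge\frac{F_t}4.\tag{12}$$

In particular, $g_t\ne0$. Taking $w=y_{t-1}-\sigma g_t/\|g_t\|$ gives

$$F_{t-1}\ge F_t+\langle\nabla F(y_t),y_{t-1}-y_t\rangle\ge\Big(1-\frac1{4K}\Big)F_t+\sigma\|g_t\|.\tag{13}$$

Expanding $\|z_{t+1}-x^*\|^2$ and telescoping yields

$$\sum_{t=1}^K\frac{\langle g_t,z_t-x^*\rangle}{\|g_t\|}\le R\sqrt K.$$

All terms are positive by (12), so at least $K/2$ of them are at most $2R/\sqrt K$. For those indices, (12) gives $\sigma\|g_t\|\ge\omega F_t$, where $\omega=\sigma\sqrt K/(8R)$. Multiplying the inequalities (13), we obtain

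$$e^{2u}\ge F_0/F_K\ge\tfrac34(1+\omega)^{K/2}.$$

Since $\ln(1+\omega)\ge\frac12\min\{\omega,1\}$, this implies $K\min\{\omega,1\}<12u$. However, $K\ge53u$ and

$$K\omega=\frac{uK^{3/2}}{32\kappa\sqrt d}\ge\frac{53^{3/2}}{32}\,u>12u,$$

a contradiction. Hence some $y_t$ has $\Delta(y_t)\le F_t\le\epsilon e^u$. ∎

### A.13 Proof of Theorem 3

It suffices to reach accuracy $e\epsilon$, because replacing $\epsilon$ by $\epsilon/e$ multiplies $\kappa$ by a factor in $[1,e]$. If $\kappa>d$, the center of gravity method already meets the bound. Assume therefore that $\kappa\le d$.

Let $u_0$ be the smallest element of $\{1,2,4,\dots\}$ with $u_0\ge\kappa^{2/3}d^{-1/6}$. By Lemma 1 and (3), normalized gradient descent reaches $\Delta\le\epsilon e^{u_0}$ within

$$\lceil\kappa^2/u_0^2\rceil\le\lceil d^{1/3}\kappa^{2/3}\rceil$$

rounds. If $u_0=1$, we are done.

Otherwise, run stages with $u=u_0/2,u_0/4,\dots,1$, each starting from the previous output. Every such $u$ satisfies

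$$u<\kappa^{2/3}d^{-1/6}\le\min\{\sqrt d,\ d^{1/3}\kappa^{2/3}\}.$$

There are $O(\ln(2\kappa))$ stages, and each takes $K+1$ rounds.

Each step has $\|y_t\|\le\max\{\|y_{t-1}\|,R\}+\sigma$, where $R/(4\kappa\sqrt d)\le\sigma\le R$. We can therefore fix the distance bound $D=R\cdot\operatorname{poly}(d,\kappa)$ in advance. By Lemma 8, polynomial width makes all estimates accurate enough simultaneously, with probability at least $2/3$. On that event, Lemma 9 shows that the last stage returns a point with $\Delta\le e\epsilon$. ∎
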